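# A TOPOLOGICAL OBSTRUCTION TO THE CONSTANT POSITIVE LINEAR DEPENDENCE CONDITION AND ITS CONSEQUENCES FOR SQP METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which sets can be described by constraints satisfying the constant positive linear dependence condition (CPLD) of Qi and Wei at every point. For connected sets, we show that they are exactly those that can be described under the Mangasarian–Fromovitz constraint qualification. For a smooth submanifold of $\Re^n$, this means that the normal bundle is trivial. We then prove that the same obstruction applies to the conclusions for which the CPLD was designed. If the normal bundle is nontrivial, then for *every* description by $C^1$ equations and inequalities, some linear objective has an approximate Karush–Kuhn–Tucker (KKT) sequence, even a complementary one, whose limit is not a KKT point. Along this sequence, the sequential quadratic programming (SQP) subproblems either have no short feasible steps or have solutions tending to zero. For smooth equations satisfying the Guignard constraint qualification, we determine the least number of tangent directions that must be lost. If these equations are analytic and the manifold is compact and connected with odd Euler characteristic, every feasible point is the limit of an approximate KKT sequence for every objective. In contrast, every compact smooth submanifold has a quasinormal description.

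**Key words.** constraint qualification, approximate KKT point, SQP method, positive circuit, normal bundle, Grassmannian

**AMS subject classifications.** 90C30, 90C46, 90C55, 57R22

## 1. Introduction.

We study the problem
$$\min\{f(x)\mid x\in X\},\qquad X=\{x\in U\mid g(x)\le 0,\ h(x)=0\},\tag{1.1}$$
where $U\subseteq\Re^n$ is open and $f$, $g=(g_1,\dots,g_m)$, and $h=(h_1,\dots,h_p)$ are of class $C^1$ on $U$. The pair $(g,h)$ will be called a *description* of $X$. Put $I=\{1,\dots,m\}$. For $x\in X$, put $I(x)=\{j\in I\mid g_j(x)=0\}$ and
$$K(x)=\Big\{\sum_{j\in I(x)}u_j\nabla g_j(x)+\sum_{j=1}^p v_j\nabla h_j(x)\ \Big|\ u\ge0\Big\}.$$
Thus $x$ is a *KKT point* if $-\nabla f(x)\in K(x)$.

A sequence $x^k\to x\in X$ is an *approximate KKT sequence* if there are vectors $v^k$, and vectors $u^k\ge0$ supported in $I(x)$, such that
$$\nabla f(x^k)+\sum_j u^k_j\nabla g_j(x^k)+\sum_j v^k_j\nabla h_j(x^k)\to0.\tag{1.2}$$
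For convergent sequences, this is Definition 2.5 of Qi and Wei [13]. Following [7], we call the sequence *complementary* if the multipliers can be chosen so that also
$$\sum_j|u_j^kg_j(x^k)|+\sum_j|v_j^kh_j(x^k)|\to0.\tag{1.3}$$

Qi and Wei introduced the CPLD as a common weakening of the Mangasarian–Fromovitz constraint qualification (MFCQ) and the constant rank constraint qualification. They proved that the limit of an approximate KKT sequence is a KKT point if it satisfies the CPLD [13, Theorem 2.7], and they applied this to SQP methods [13, Theorem 4.2]. The CPLD was later shown to imply quasinormality [6]. It was weakened to the relaxed CPLD [2] and to the constant rank of the subspace component condition (CRSC) [3]. The weakest conditions under which limits of approximate, or of complementary approximate, KKT sequences are KKT points were identified in [4, 5].

All of these conditions concern a given description, and when one fails it is natural to look for better constraints. Can they always be found, at least when $X$ is a smooth manifold? If the CPLD cannot be achieved, can its conclusions be? For the linear independence constraint qualification (LICQ) the answer is classical: a submanifold is a regular level set in some neighborhood exactly when its normal bundle is trivial [9]. That argument uses the constraint gradients as a frame. It does not apply to redundant constraints, or to inequalities whose activity changes from point to point, and these are what the weaker conditions allow. We know of no earlier answer for such conditions. The intrinsic theory in [8] takes the manifold as the ambient space, so the question does not arise there.

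In section 2, we show that on a connected set satisfying the CPLD, one fixed selection of the constraints satisfies the MFCQ everywhere. Local reductions of this kind are known [11, 3, 10]. Section 3 contains the main result: a smooth submanifold has a description for which limits of complementary approximate KKT sequences are always KKT points if and only if its normal bundle is trivial. No constraint qualification is assumed there. In section 4, we draw the consequence for the SQP subproblem. In section 5, we measure the failure exactly for smooth equations satisfying the Guignard constraint qualification. In section 6, we show that for compact manifolds the obstruction does not extend to quasinormality.

Two conventions will be used. First, working on an open set $U$ is no restriction when $X$ is closed. Take a smooth cutoff $\chi$ supported in $U$ and equal to 1 near $X$. Then $\chi g\le0$, $\chi h=0$, $\frac12-\chi\le0$ describes $X$ on all of $\Re^n$, and the added constraint is inactive. Second, replacing $h=0$ by $h\le0$, $-h\le0$ does not change $K(x)$, the two kinds of sequences above, the CRSC, or the SQP subproblem. We therefore take $p=0$ in the proofs of sections 2–4.

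Norms are Euclidean, and "smooth" means $C^\infty$. The letter $M$ denotes a smooth embedded submanifold of $\Re^n$ without boundary, of codimension $c\ge1$. Its tangent and normal spaces are $T_x$ and $N_x$, and its normal bundle is $\nu$. A *dependency* of a family $(a_j)$ is a vector $\alpha$ with $\sum\alpha_ja_j=0$.

## 2. Global reduction to the MFCQ.

A pair of families $((a_j),(b_j))$ is *positive-linearly dependent* if $\sum\alpha_ja_j+\sum\beta_jb_j=0$ for some $(\alpha,\beta)\ne0$ with $\alpha\ge0$. The MFCQ says that the pair formed by the active inequality gradients and the equality gradients is positive-linearly independent. The CPLD holds at $x$ if every subpair that is positive-linearly dependent at $x$ is linearly dependent at all points near $x$. We shall use the fact that positive-linear independence of continuous vector fields at a point persists nearby [13, Proposition 2.2].

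With $p=0$, let $E(x)$ be the set of indices that have a positive coefficient in some nonnegative dependency of the active gradients at $x$.

DEFINITION 2.1 (see [3]). *The CRSC holds at $x\in X$ if the family $(\nabla g_j(y))_{j\in E(x)}$ has constant rank for $y$ near $x$.*

The CPLD implies the CRSC [2, 3].

THEOREM 2.2. *Let $p=0$, and let the CRSC hold at every point of a connected set $\Omega\subseteq X$. Then there are index sets $B\subseteq E\subseteq I$ such that the system*
$$g_j=0\quad(j\in B),\qquad g_j\le0\quad(j\in I\setminus E)\tag{2.1}$$
*describes $X$ in a neighborhood of $\Omega$ and satisfies the MFCQ at every point of $\Omega$.*

*Proof.* Fix $x\in\Omega$ and put $E=E(x)$. Adding nonnegative dependencies, we obtain a dependency $\alpha>0$ of $(\nabla g_j(x))_{j\in E}$. Let $B\subseteq E$ index any basis of this family. By the rank theorem, $g_E=\varphi\circ g_B$ near $x$, where $\varphi$ is $C^1$, $\varphi(0)=0$, and $\varphi'(0)$ is injective.

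Since $\alpha^T\varphi'(0)=0$, there is a $\kappa>0$ with $\max_j(\varphi'(0)s)_j\ge\kappa\|s\|$ for all $s$. Hence $\varphi(s)\le0$ holds for small $s$ only if $s=0$, and (2.1) describes $X$ near $x$.

Consider a dependency of the gradients in $(I(x)\setminus E)\cup B$ at $x$ that is nonnegative on $I(x)\setminus E$. Adding a large multiple of $\alpha$ makes it nonnegative everywhere, so it vanishes outside $E$ by the definition of $E$. It then vanishes on $B$ too. Thus (2.1) satisfies the MFCQ at $x$, and hence at nearby feasible points.

For $y\in X$ near $x$, we have $g_E(y)=0$ and $g_E'(y)=\varphi'(0)g_B'(y)$, with $g_B'(y)$ surjective. The space of dependencies of $(\nabla g_j(y))_{j\in E}$ is therefore $\ker\varphi'(0)^T$, whatever $y$ is. This space contains $\alpha$, so $E\subseteq E(y)$. The gradients in $B$ span those in $E$, so the MFCQ for (2.1) at $y$ gives $E(y)\subseteq E$.

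Both $E(y)$ and the space of dependencies are thus locally constant on $\Omega$, and hence constant. A set $B$ that indexes a basis at one point of $\Omega$ does so at every point. ◻

COROLLARY 2.3. *If a connected set has a description satisfying one of the MFCQ, the CPLD, and the CRSC everywhere, then it has a description satisfying all three everywhere.*

## 3. Approximate KKT sequences on a manifold.

Theorem 2.2 rests on a constant rank assumption. We now assume only the conclusion of [13, Theorem 2.7], in a weakened form. The plan is to show that this forces the CPLD to hold *along the manifold*, and that this much already produces a normal frame.

### 3.1. Positive circuits.

DEFINITION 3.1. *A positive circuit of a finite family $(a_j)$ is a minimal index set that supports a nonzero nonnegative dependency.*

Two standard facts follow by subtracting multiples of dependencies until an entry vanishes. Every proper subset of a positive circuit is linearly independent. The supports of nonnegative dependencies are exactly the unions of positive circuits.

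The positive circuits do not determine which subfamilies are bases, but they do single out one basis. The next proposition is the Gale dual of a device used for realization spaces of polytopes, where an affine basis is read off from a flag of faces [14].

PROPOSITION 3.2. *Suppose that the positive circuits of $(a_j)_{j\in I_0}$ cover $I_0$. Then there is a set $B\subseteq I_0$, depending only on the collection of positive circuits, such that $(a_j)_{j\in B}$ is a basis of the span of the family.*

*Proof.* Take a maximal chain $\emptyset=F_0\subsetneq F_1\subsetneq\dots\subsetneq F_q=I_0$ of unions of positive circuits. Pick $l_i\in F_i\setminus F_{i-1}$, and let $B=I_0\setminus\{l_1,\dots,l_q\}$. Let $\alpha^i$ be a nonnegative dependency with support $F_i$. It expresses $a_{l_i}$ through the vectors indexed by $B\cup\{l_1,\dots,l_{i-1}\}$. By induction, $B$ spans.

We claim that a dependency $\beta$ supported in $F_i$ with $\beta_{l_i}=0$ is supported in $F_{i-1}$. If not, we may change its sign so that it has a negative entry in $F_i\setminus F_{i-1}$. Let $\theta>0$ be the largest number for which $\alpha^i+\theta\beta\ge0$ on $F_i\setminus F_{i-1}$. For large $R$, the dependency $\alpha^i+\theta\beta+R\alpha^{i-1}$ is nonnegative. Its support contains $F_{i-1}\cup\{l_i\}$ and is strictly smaller than $F_i$. This contradicts the maximality of the chain.

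Applying the claim for $i=q,\dots,1$ shows that every dependency supported in $B$ is zero. ◻

### 3.2. The obstruction.

DEFINITION 3.3 (see [5]). *A description is CAKKT-regular at $x\in X$ if, for every linear objective, $x$ is a KKT point whenever it is the limit of a complementary approximate KKT sequence.*

Only $\nabla f(x)$ matters here, so allowing all $C^1$ objectives gives the same condition. For a description of $M$, the Guignard constraint qualification at $x$ is the equality $K(x)=N_x$. When it holds, the KKT condition is the stationarity condition $\nabla f(x)\in N_x$.

In the next two propositions, $g\le 0$ is a $C^1$ description of $M$ that is CAKKT-regular at every point.

PROPOSITION 3.4. *The following statements hold for each $x\in M$.*

(i) *$K(x)=N_x$.*

(ii) *There is a $C>0$ with the following property. If $y\in U$ is near $x$, $u\ge0$ is supported in $I(x)$, and $w=\sum u_j\nabla g_j(y)$ satisfies $\operatorname{dist}(w,N_x)\ge\frac12\|w\|$, then*
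$$\|w\|\le C\sum_j u_j|g_j(y)|.\tag{3.1}$$

(iii) *$I(y)=I(x)$ for all $y\in M$ near $x$.*

*Proof.* (i) An active constraint attains its maximum over $M$ at $x$, so $K(x)\subseteq N_x$. For the converse we use the penalty argument of [7]. Let $w\in N_x$. For large $R$, the point $x$ is a strict local minimizer on $M$ of
$$F(y)=-w^T(y-x)+R\|y-x\|^2.$$
Let $x^k$ minimize $F+k\|g^+\|^2$ over a small closed ball about $x$, where $g^+=\max\{g,0\}$. From $F(x^k)+k\|g^+(x^k)\|^2\le0$ we get $x^k\to x$, and then $k\|g^+(x^k)\|^2\to0$. The multipliers $u^k=2kg^+(x^k)$ satisfy (1.2) and (1.3) for $f(y)=-w^Ty$. Hence $w\in K(x)$.

(ii) Otherwise, after scaling, there are $x^k\to x$ and $u^k\ge 0$ supported in $I(x)$ such that $\sum u_j^k|g_j(x^k)|\to0$ and $\sum u_j^k\nabla g_j(x^k)$ tends to a unit vector $w\notin N_x$. This contradicts CAKKT-regularity for $f(y)=-w^Ty$.

(iii) Let $j\in I(x)$, and let $y\in M$ be near $x$, so that $I(y)\subseteq I(x)$. Let $w$ be the orthogonal projection of $\nabla g_j(y)$ onto $T_y$. By (i) at $y$,
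$$w=\nabla g_j(y)+\sum_{i\in I(y)}\beta_i\nabla g_i(y)\quad\text{for some }\beta\ge0.$$
Since $T_y$ is close to $T_x$, (ii) applies and gives $\|w\|\le C|g_j(y)|$. So the gradient of $g_j|_M$ is bounded by $C|g_j|$ near $x$. Since $g_j(x)=0$, Gronwall's inequality along curves issuing from $x$ shows that $g_j$ vanishes on $M$ near $x$. ◻

PROPOSITION 3.5. *A positive circuit of the active gradients at $x\in M$ is a positive circuit at every $y\in M$ near $x$.*

*Proof.* Put $I_0=I(x)$, let $S$ be a positive circuit at $x$, and fix $l\in S$. Extend $S\setminus\{l\}$ to a set $B\subseteq I_0$ whose gradients at $x$ form a basis of $N_x$. Note that $l\notin B$.

Near $x$ we use the $C^1$ coordinates $(t,s)$, where $t$ is the orthogonal projection of $y-x$ onto $T_x$ and $s=g_B(y)$. By Proposition 3.4(iii), $M\subseteq\{s=0\}$ near $x$. These two manifolds have the same dimension, so they coincide near $x$. For $j\in I_0$, let $G_j(t,s)$ denote $g_j$ in these coordinates. We work in a small product of balls, and $C$ denotes constants independent of $(t,s)$. We have $G_j(t,0)=0$, $|G_j|\le C\|s\|$, and $G_i=s_i$ for $i\in B$. The chain rule gives
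$$\nabla g_j(y)=\nabla_tG_j+\sum_{i\in B}\frac{\partial G_j}{\partial s_i}\nabla g_i(y),\qquad\nabla_tG_j\in T_x.\tag{3.2}$$

Call a vector $u$ indexed by $I_0$ *balanced* at $(t,s)$ if $\sum u_j\nabla_sG_j=0$. By (3.1) and (3.2),
$$\Big\|\sum_j u_j\nabla_tG_j\Big\|\le C\sum_j u_j|G_j|\qquad\text{for every balanced }u\ge0.\tag{3.3}$$
For $j\in I_0\setminus B$, the vector
$$z^j=e_j-\sum_{i\in B}\frac{\partial G_j}{\partial s_i}e_i$$
is balanced, and $\sum_iz^j_i\nabla_tG_i=\nabla_tG_j$. Here the $e_i$ are the coordinate vectors.

Since $K(x)$ is a subspace, the active gradients at $x$ have a dependency $\alpha^0>0$. The balanced vector $\alpha(t,s)=\sum_{j\in I_0\setminus B}\alpha_j^0z^j(t,s)$ equals $\alpha^0$ at the origin. Its entries therefore stay between two positive constants. For a small fixed $\theta>0$, both $\alpha$ and $\alpha+\theta z^j$ are nonnegative. Applying (3.3) to each of them and subtracting, we obtain
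$$\|\nabla_tG_j\|\le C\|s\|,\qquad j\in I_0.\tag{3.4}$$

Now write $s=(s',s'')$, where $s'$ is indexed by $S\setminus\{l\}$ and $s''$ by $B\setminus S$. Because $S$ is a positive circuit at $x$, at the origin we have $\nabla_{s'}G_l<0$ componentwise and $\nabla_{s''}G_l=0$.

Consider a point with $s'=0$, and put $\sigma=\|\nabla_{s''}G_l\|$. The entries of $z^l$ are positive on $S$ and have absolute value at most $\sigma$ elsewhere. Hence $u=z^l+R\sigma\alpha$ is balanced and nonnegative for a large fixed $R$. Since $G_i=0$ for $i\in S\setminus\{l\}$,
$$\sum_j u_j|G_j|\le C\big(|G_l|+\sigma\|s''\|\big).$$
By (3.4), the term $R\sigma\alpha$ contributes at most $C\sigma\|s''\|$ to the left side of (3.3). Therefore
$$\|\nabla_tG_l\|\le C\big(|G_l|+\|s''\|\,\|\nabla_{s''}G_l\|\big)\qquad\text{when }s'=0.\tag{3.5}$$

Let $a(t)=\nabla_{s''}G_l(t,0,0)$. We claim that $a(t)=0$ for small $t$. There is nothing to prove if $B\setminus S$ is empty. Otherwise take $s''=\varepsilon e$ with $\|e\|=1$, and integrate (3.5) along the segment from $0$ to $t$. Divide by $\varepsilon$ and let $\varepsilon\downarrow0$. The quotients $G_l(t,0,\varepsilon e)/\varepsilon$ converge to $a(t)^Te$, locally uniformly in $t$, and $a(0)=0$. Since $e$ is arbitrary, we get
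$$\|a(t)\|\le2C\|t\|\int_0^1\|a(\tau t)\|\,d\tau .$$
Taking the supremum over a ball on which $2C\|t\|\le\frac12$ proves the claim.

At points $y\in M$ near $x$, we now have $\nabla_tG_l=0$, $\nabla_{s''}G_l=0$, and $\nabla_{s'}G_l<0$. By (3.2), $\nabla g_l(y)$ is a combination, with negative coefficients, of the independent gradients indexed by $S\setminus\{l\}$. So $S$ is a positive circuit at $y$. ◻

THEOREM 3.6. *For a smooth submanifold $M\subseteq\Re^n$, the following are equivalent.*

(a) *The normal bundle of $M$ is trivial.*

(b) *$M$ has a description satisfying the LICQ everywhere.*

(c) *$M$ has a description satisfying the CPLD everywhere.*

(d) *$M$ has a description such that, for every objective, each limit in $M$ of an approximate KKT sequence is a KKT point.*

(e) *$M$ has a description that is CAKKT-regular everywhere.*

*Descriptions in* (b)–(e) *may consist of any finite number of $C^1$ equations and inequalities.*

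*Proof.* Assume (a). Write the points of a tubular neighborhood as $y+s$ with $y\in M$ and $s\in N_y$. Let $h(y+s)$ be the coordinate vector of $s$ in a smooth normal frame. This gives (b). The implications (b)⇒(c) and (d)⇒(e) are immediate, and (c)⇒(d) is [13, Theorem 2.7].

Assume (e). By Proposition 3.4(iii), the active set is locally constant on $M$. Let $y\in M$ be near $x$. By Proposition 3.5, each positive circuit at $x$ is one at $y$. Conversely, let $S'$ be a positive circuit at $y$. Since positive-linear independence persists, $S'$ is positive-linearly dependent at $x$. It therefore contains a positive circuit $S$ at $x$. As $S$ is also a positive circuit at $y$, minimality gives $S=S'$.

The active set and the collection of positive circuits are thus constant on each component of $M$. Since $K(x)=N_x$, the active gradients span $N_x$ and the positive circuits cover the active set. Proposition 3.2 now gives one set $B$ whose gradients form a basis of $N_x$ at every point $x$ of the component. These gradients are a continuous frame of $\nu$, which proves (a). ◻

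*Remark.* Fix any description of $M$, and let $\Sigma$ be the set of points where it is not CAKKT-regular. The theorem applies to the submanifold $M\setminus\overline\Sigma$, so $\nu$ is trivial there. Hence $\overline\Sigma$ meets every subset of $M$ over which $\nu$ is nontrivial. In particular, it meets every orientation-reversing loop.

*Example* 3.7. If $\nu$ is trivial, then the tangent bundle is stably trivial. By Trew and Zvengrowski [15], the only real Grassmannians of positive dimension with stably trivial tangent bundle are the projective spaces of dimensions 1, 3, and 7. For every other such Grassmannian, (a)–(e) fail in every smooth embedding.

*Example* 3.8. Let $M$ consist of the $q_1\times q_2$ matrices of rank $\rho$, where $0<\rho<\min\{q_1,q_2\}$. The normal space is the tensor product of the orthogonal complements of the column space and the row space. Rotate one left singular vector and the corresponding right singular vector through the angle $\pi$, each in a plane orthogonal to the other singular vectors with nonzero singular values. This is a loop in $M$. It reverses $(q_1-\rho-1)+(q_2-\rho-1)$ vectors of the product basis of the normal space. So (a)–(e) fail whenever $q_1+q_2$ is odd.

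## 4. The SQP subproblem.

At a point $x^k$, an SQP method solves
$$(QP_k)\qquad\min\big\{\tfrac12d^TH_kd+\nabla f(x^k)^Td\ \big|\ d\in P(x^k)\big\},$$
where
$$P(y)=\{d\mid g(y)+g'(y)d\le0,\ h(y)+h'(y)d=0\}.$$
We suppose that the $H_k$ are symmetric and that, for some constants $C_1,C_2>0$,
$$C_2\|d\|^2\le d^TH_kd\le C_1\|d\|^2\qquad\text{for all }d\text{ and }k.\tag{4.1}$$

Near a feasible point, one expects the linearized constraints to admit short steps. One also expects a vanishing solution to indicate a KKT point, as in [13, Theorem 4.2]. On a manifold with nontrivial normal bundle, no description has both properties.

THEOREM 4.1. *Suppose that the normal bundle of $M$ is nontrivial. For every $C^1$ description of $M$, there are a linear objective $f$, a point $x\in M$ that is not a KKT point, and a complementary approximate KKT sequence $x^k\to x$ for which one of the following holds.*

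(i) *For some $\eta>0$ and all $k$, the set $P(x^k)$ contains no vector of norm less than $\eta$.*

(ii) *Every $(QP_k)$ is feasible, and its solution $d^k$ tends to zero for every choice of matrices satisfying* (4.1).

*If the description satisfies the Guignard constraint qualification, then $x$ is not a stationary point of $f$ on $M$.*

*Proof.* Theorem 3.6 provides an objective $f(y)=-w^Ty$, a point $x$ that is not a KKT point, and sequences $x^k\to x$ and $u^k\ge0$ with
$$w^k=\sum_ju_j^k\nabla g_j(x^k)\to w,\qquad\gamma_k=\sum_ju_j^k|g_j(x^k)|\to0.$$
If $\operatorname{dist}(0,P(x^k))$ does not tend to zero, a subsequence satisfies (i). Otherwise, after discarding finitely many terms, choose $\bar d^k\in P(x^k)$ with $\bar d^k\to0$.

Multiplying the linearized constraints by $u^k$ gives $(w^k)^Td\le\gamma_k$ for all $d\in P(x^k)$. Comparing the objective values of $(QP_k)$ at $d^k$ and $\bar d^k$, we get
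$$\tfrac12C_2\|d^k\|^2\le w^Td^k+o(1)\le\|w-w^k\|\,\|d^k\|+\gamma_k+o(1).$$
Hence $d^k\to0$. The last assertion follows from $K(x)=N_x$. ◻

*Remark.* If $\nu$ is trivial, the description in Theorem 3.6(b) admits no sequence of type (i), since $h'$ has full row rank near $M$. It admits none of type (ii) with a non-KKT limit, by [13, Theorem 2.7]. The hypothesis of Theorem 4.1 is therefore necessary. The theorem concerns the subproblems at the points $x^k$. It does not assert that these points are consecutive iterates of one run.

## 5. The number of lost directions.

In this section $M$ is connected and is described by equations alone. We call $h$ a *qualified system* for $M$ if $h$ is smooth, $M=h^{-1}(0)$, and $\operatorname{rank}h'(x)=c$ for all $x\in M$. The rank condition is the Guignard constraint qualification. Off $M$ the rank may be larger, and each additional unit removes a dimension from the linearized feasible set.

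DEFINITION 5.1. *The loss of a qualified system is*
$$\ell(h)=\max_{x\in M}\ \limsup_{y\to x}\ \operatorname{rank}h'(y)-c.$$
*Let $r(M)$ be the least $r$ such that $\nu$ is isomorphic to a subbundle of the trivial bundle of rank $c+r$.*

We have $0\le r(M)\le\dim M$, and $r(M)=0$ exactly when $\nu$ is trivial.

THEOREM 5.2. *The least loss of a qualified system for $M$ is $r(M)$. The least number of equations in a qualified system is $c+r(M)$.*

*Proof.* Let $\iota:\nu\to\Re^{c+r(M)}$ be smooth, and linear and injective on each fiber. On a tubular neighborhood, $h(y+s)=\iota(y,s)$ is a qualified system. It has $c+r(M)$ equations, so its loss is at most $r(M)$.

Conversely, let $h$ be any qualified system, with $p$ equations. The map
$$\Phi:\nu\to\Re^p,\qquad\Phi(y,s)=h'(y)s,$$
is injective on each fiber, so $p\ge c+r(M)$. Put $q=c+\ell(h)$. The maps
$$\Phi_\varepsilon(y,s)=\varepsilon^{-1}h(y+\varepsilon s)=\int_0^1h'(y+\tau\varepsilon s)s\,d\tau$$
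converge to $\Phi$ in $C^1$ on compact sets as $\varepsilon\downarrow0$. At any fixed $(y,s)$, the derivative of $\Phi_\varepsilon$ has rank at most $q$ for small $\varepsilon$. Hence $\operatorname{rank}\Phi'\le q$ everywhere.

We now use a generic projection, as in Whitney's embedding argument. Let $\nu_0=\{(y,s)\in\nu\mid s\ne0\}$. Since $\Phi$ does not vanish on $\nu_0$, the map $(z,\Lambda)\mapsto\Lambda\Phi(z)$ is a submersion from $\nu_0\times\Re^{q\times p}$ to $\Re^q$. By the parametric transversality theorem [9], there is a $\Lambda$ for which $0$ is a regular value of $\Lambda\Phi$ on $\nu_0$.

Suppose that $\Lambda\Phi(z)=0$ for some $z\in\nu_0$. The range of $\Phi'(z)$ has dimension at most $q$. It contains the nonzero vector $\Phi(z)$, which is the radial derivative, and $\Lambda$ annihilates this vector. So $\Lambda\Phi'(z)$ has rank at most $q-1$, a contradiction.

Thus $\Lambda\Phi$ is injective on each fiber and embeds $\nu$ in the trivial bundle of rank $q$. This gives $\ell(h)\ge r(M)$. ◻

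COROLLARY 5.3. *Let $h$ be a qualified system for $M$. There are a point $x\in M$, a sequence $x^k\to x$, and a subspace $W\supseteq N_x$ of dimension at least $c+r(M)$ such that*

(i) *$\{x^k\}$ is an approximate KKT sequence for every objective with $\nabla f(x)\in W$;*

(ii) *each $P(x^k)$ is empty or has dimension at most $\dim M-r(M)$.*

*If $h$ is real analytic, every point of $M$ can serve as $x$.*

*Proof.* Choose $x^k\to x$ with $\operatorname{rank}h'(x^k)=c+\ell(h)$. Along a subsequence, the row spaces of $h'(x^k)$ converge to a subspace $W$ of that dimension, and $W$ contains the row space $N_x$ of $h'(x)$. Both assertions now follow from Theorem 5.2.

If $h$ is analytic, its rank is maximal off a null set in the component of $U$ containing $M$. Such a sequence then exists at every point of $M$. ◻

COROLLARY 5.4. *Let $M$ be compact and connected with odd Euler characteristic, and let $h$ be a real analytic qualified system. Then every point of $M$ is the limit of an approximate KKT sequence for every objective. At almost every $y$ near $M$, the set $P(y)$ contains at most one vector, so the SQP step either does not exist or does not depend on the objective.*

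*Proof.* Suppose that $\nu\oplus\xi$ is trivial and $\xi$ has rank $r$. Since $\nu\oplus TM$ is also trivial, $\xi$ and $TM$ have the same Stiefel–Whitney classes. Hence $w_i(TM)=0$ for $i>r$. The top class of $TM$ evaluates to the Euler characteristic modulo 2 [12], so it is nonzero. It follows that $r(M)=\dim M$. Thus $W=\Re^n$ in Corollary 5.3, and $h'(y)$ has rank $n$ for almost every $y$ near $M$. ◻

*Example* 5.5. The Grassmannian of $a$-planes in $\Re^q$ has $\binom qa$ Schubert cells [12], so Corollary 5.4 applies whenever this number is odd. The usual description, in the space of symmetric matrices, is $Y^2=Y$, $\operatorname{tr}Y=a$. The derivative of $Y^2-Y$ has eigenvalues $\lambda_i+\lambda_j-1$, where the $\lambda_i$ are the eigenvalues of $Y$. It is therefore invertible at almost every $Y$, and all tangent directions are lost. When $\binom qa$ is odd, no qualified system has a smaller loss, in this or any other smooth embedding.

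## 6. Quasinormal descriptions.

A description by inequalities is *quasinormal* at $x$ if there is no nonzero dependency $\alpha\ge0$ of the active gradients together with a sequence $x^k\to x$ such that $g_j(x^k)>0$ whenever $\alpha_j>0$. The CPLD implies quasinormality [6]. Feasible limit points of the safeguarded augmented Lagrangian method that satisfy quasinormality are KKT points [1]. The next result shows that quasinormality describes strictly more sets than the CPLD does.

THEOREM 6.1. *Every compact smooth submanifold $M\subseteq\Re^n$ has a description by finitely many smooth inequalities that is quasinormal at every point.*

*Proof.* Let $\Pi_y$ be the orthogonal projection onto $N_y$. Tile $\Re^n$ by a grid of closed cubes of side $\varepsilon$. Let $Q_1,\dots,Q_q$ be their nonempty intersections with $M$, and pick $y_i\in Q_i$. Each piece meets at most $3^n$ pieces. The largest oscillation $\omega$ of $\Pi_y$ on a piece tends to zero with $\varepsilon$.

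Fix $\rho\in(0,1)$ so small that $c+1$ vectors in $\Re^c$ positively span $\Re^c$ whenever they lie within $\rho$ of the respective vertices of a regular simplex inscribed in the unit sphere. For $i=1,\dots,q$ in turn, choose such a family $A_i$ in $N_{y_i}$, one vector at a time. We require each new vector to lie at distance at least $\eta$ from the span of any $c-1$ or fewer vectors $\Pi_{y_i}a$, where $a$ was chosen earlier for a piece meeting $Q_i$. The number of these proper subspaces is bounded in terms of $n$. By comparison of volumes, their $\eta$-neighborhoods do not cover a ball of radius $\rho$ if $\eta>0$ is small. So the choice is possible with $\eta$ independent of $\varepsilon$.

Let $y\in M$. Take $c$ of the vectors belonging to pieces that contain $y$, and list them as $a_1,\dots,a_c$ in the order in which they were chosen. Let $V_j(z)$ be the $j$-dimensional volume spanned by $\Pi_za_1,\dots,\Pi_za_j$, with $V_0=1$. If $a_j\in A_i$, then $V_j(y_i)\ge\eta V_{j-1}(y_i)$. Hence
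$$V_j(y)\ge\eta V_{j-1}(y)-C\omega,$$
with $C$ independent of $\varepsilon$. For small $\varepsilon$ it follows that $V_c(y)>0$, so these $c$ vectors project to a basis of $N_y$. Also, $\omega<1$ ensures that $\Pi_yA_i$ positively spans $N_y$ for $y\in Q_i$.

Choose smooth functions $\phi_i\ge0$ on $M$ with zero sets $Q_i$. On a tubular neighborhood, impose
$$g_{i,a}(y+s)=a^Ts-\phi_i(y)\le0,\qquad a\in A_i,\quad i=1,\dots,q.$$
Points with $s=0$ are feasible. If $s\ne0$ and $y\in Q_i$, then $a^Ts>0$ for some $a\in A_i$. So the feasible set is $M$.

At $x\in M$, the active constraints are those with $x\in Q_i$, and their gradients are the vectors $\Pi_xa$. Any $c$ of them are independent. Every positive circuit therefore has $c+1$ elements and positively spans $N_x$. For $y\in M$ near $x$, the projections of the same vectors positively span $N_y$. Hence, for each $s\in N_y$, one of them satisfies $a^Ts\le0$, and the corresponding constraint is nonpositive at $y+s$. The support of any nonzero nonnegative dependency contains a positive circuit, so quasinormality holds. ◻

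*Remark.* When $\nu$ is nontrivial, the changes of the active set in this construction cannot be avoided. Suppose that a quasinormal description has a locally constant active set on $M$. Quasinormality is a constraint qualification, so $K(x)=N_x$. Let $S$ be a positive circuit at $x$. If $S$ were positive-linearly independent at points of $M$ arbitrarily near $x$, a short step from each of them would make all the constraints in $S$ positive, contrary to quasinormality. So the conclusion of Proposition 3.5 holds, and the proof of Theorem 3.6 shows that $\nu$ is trivial.

## REFERENCES

[1] R. ANDREANI, N. S. FAZZIO, M. L. SCHUVERDT, AND L. D. SECCHIN, *A sequential optimality condition related to the quasi-normality constraint qualification and its algorithmic consequences*, SIAM J. Optim., 29 (2019), pp. 743–766.

[2] R. ANDREANI, G. HAESER, M. L. SCHUVERDT, AND P. J. S. SILVA, *A relaxed constant positive linear dependence constraint qualification and applications*, Math. Program., 135 (2012), pp. 255–273.

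[3] R. ANDREANI, G. HAESER, M. L. SCHUVERDT, AND P. J. S. SILVA, *Two new weak constraint qualifications and applications*, SIAM J. Optim., 22 (2012), pp. 1109–1135.

[4] R. ANDREANI, J. M. MARTÍNEZ, A. RAMOS, AND P. J. S. SILVA, *A cone-continuity constraint qualification and algorithmic consequences*, SIAM J. Optim., 26 (2016), pp. 96–110.

[5] R. ANDREANI, J. M. MARTÍNEZ, A. RAMOS, AND P. J. S. SILVA, *Strict constraint qualifications and sequential optimality conditions for constrained optimization*, Math. Oper. Res., 43 (2018), pp. 693–717.

[6] R. ANDREANI, J. M. MARTÍNEZ, AND M. L. SCHUVERDT, *On the relation between constant positive linear dependence condition and quasinormality constraint qualification*, J. Optim. Theory Appl., 125 (2005), pp. 473–483.

[7] R. ANDREANI, J. M. MARTÍNEZ, AND B. F. SVAITER, *A new sequential optimality condition for constrained optimization and algorithmic consequences*, SIAM J. Optim., 20 (2010), pp. 3533–3554.

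[8] R. BERGMANN AND R. HERZOG, *Intrinsic formulation of KKT conditions and constraint qualifications on smooth manifolds*, SIAM J. Optim., 29 (2019), pp. 2423–2444.

[9] M. W. HIRSCH, *Differential Topology*, Springer-Verlag, New York, 1976.

[10] A. Y. KRUGER, L. MINCHENKO, AND J. V. OUTRATA, *On relaxing the Mangasarian–Fromovitz constraint qualification*, Positivity, 18 (2014), pp. 171–189.

[11] S. LU, *Implications of the constant rank constraint qualification*, Math. Program., 126 (2011), pp. 365–392.

[12] J. W. MILNOR AND J. D. STASHEFF, *Characteristic Classes*, Princeton University Press, Princeton, NJ, 1974.

[13] L. QI AND Z. WEI, *On the constant positive linear dependence condition and its application to SQP methods*, SIAM J. Optim., 10 (2000), pp. 963–981; corrigendum, 11 (2001), pp. 1145–1146.

[14] J. RICHTER-GEBERT, *Realization Spaces of Polytopes*, Lecture Notes in Math. 1643, Springer-Verlag, Berlin, 1996.

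[15] S. TREW AND P. ZVENGROWSKI, *Non-parallelizability of Grassmann manifolds*, Canad. Math. Bull., 27 (1984), pp. 127–128.
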